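\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wm}{w_{\max}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A polynomial-time constraint tightening for pre-stabilized data-driven predictive control, with a nearly matching hardness result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how conservative an efficiently computable constraint tightening for robust data-driven model predictive control (MPC) has to be. The plant is linear and time-invariant with $n$ states and $m$ inputs, the process disturbance is bounded by $\wm$ in each component, a pre-stabilizing gain is given, and the input-state data have full row rank. The exact margin is then the largest effect that the disturbance can have on any system consistent with the data. For every such data set, we compute in polynomial time a valid margin that does not exceed the exact margin for the disturbance bound $24(n+m)\wm$. Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method achieves the factor $(n+m)^{1-\eta}$ for any $\eta>0$. Margins that remain valid under switching between consistent systems, such as those obtained from common invariant sets, achieve no finite factor even for two states. The computed margins yield a recursively feasible MPC scheme whose tightening is independent of the horizon and involves no other system constants. The algorithm and the scheme extend to output feedback in difference operator form, under the corresponding rank condition.
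\end{abstract}

\section{Introduction}

Willems' lemma \cite{Willems} allows a predictive controller to use recorded trajectories in place of a model \cite{Coulson}. Closed-loop guarantees for noisy data were given by Berberich et al.\ \cite{Berberich}; see \cite{Survey} for an overview. When the data are noisy, constraints have to be tightened by a margin that is valid for every system the data do not exclude.

For process disturbances, Kl\"oppelt et al.\ \cite{Source} constructed such a tightening around a given pre-stabilizing feedback. Its basic ingredient is a data-based bound on the accumulated disturbance. In their example, they identify the overestimation of this bound, and of the related norms of matrix powers, as the main difference between the data-based and the ideal coefficients. Two further constants are only approximated, and the tightening grows with the horizon. They leave less conservative tightenings and guaranteed constants as open problems.

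Other approaches use tubes, invariant sets or Lyapunov functions that are common to all admissible models. Examples are the works of Lorenzen et al.\ \cite{Lorenzen}, van Waarde et al.\ \cite{Waarde}, and Wang and Angeli \cite{WangRPI,WangMPC}. A common certificate also covers a plant that changes its model at every step, so it cannot exploit that the plant is time-invariant. Multi-step predictors \cite{Terzi,Koehler} avoid the stepwise propagation of uncertainty. To our knowledge, however, no polynomial-time method has been shown to stay within a dimension-dependent factor of the exact margin on all data sets.

On the negative side, stability of interval matrices is NP-hard to decide \cite{Nemirovskii}, and the real structured singular value is hard to approximate \cite{Fu}. These results rely on a prescribed uncertainty structure. They do not settle our question, because increasing the noise level of a data set makes all unknown entries uncertain at once.

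In this paper, we determine the smallest conservatism that is achievable in polynomial time, up to an arbitrarily small loss in the exponent. We measure conservatism by the factor by which the disturbance bound must be increased before the exact margin reaches the computed one. For a given gain and full-rank data, the results are as follows.
\begin{itemize}
\item The factor $24(n+m)$ is achievable in polynomial time (Theorem~\ref{th:alg}). It does not depend on the plant, the gain, the length or conditioning of the data, or the noise level.
\item The factor $(n+m)^{1-\eta}$ is not achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, that is, unless all problems in NP have efficient randomized algorithms (Theorem~\ref{th:hard}). This holds even if the gain is known to stabilize all consistent systems.
\item Margins that also cover switching achieve no finite factor (Section~\ref{sec:ex}).
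\end{itemize}
Our algorithm establishes what is possible in polynomial time. It relies on quantifier elimination, and we do not claim that it is fast in practice.

Section~\ref{sec:setup} defines the exact margin and collects preliminaries. Section~\ref{sec:sf} presents the state-feedback scheme, its guarantees, the computation of the margins, and the hardness result. Section~\ref{sec:of} treats output feedback, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\emph{Notation:} The unit vectors are $e_i$, and $\ii$ is the imaginary unit. For row and column vectors, $\norm{\cdot}_p$ is the $p$-norm. For matrices it is the induced norm, $\norm{\cdot}_{\max}$ is the largest modulus of an entry, and $\sv_1\ge\sv_2\ge\dots$ are the singular values, padded with zeros. The conjugate transpose is $M^*$ and the Moore--Penrose inverse is $M^\dagger$. The peak-to-peak gain of a system is its induced norm on bounded sequences, with $\norm{\cdot}_\infty$ at each time and zero initial state. Inputs of algorithms are rational, and running times refer to their bit length.

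\section{Problem setup and preliminaries}\label{sec:setup}

We consider the system
\begin{equation}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad \norm{w_k}_\infty\le\wm, \label{eq:sys}
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, a known bound $\wm>0$, and constraints $\norm{x_k}_\infty\le x_{\max}$, $\norm{u_k}_\infty\le u_{\max}$. The matrix $E$ consists of $q\le n$ distinct columns of the identity. The rows of $[A\ B]$ on which a disturbance acts are unknown, and the other rows are known. The state-feedback setting of \cite{Source} is $E=I$. Other choices of $E$ are needed only in Section~\ref{sec:of}. As in \cite{Source}, a gain $K$ is given. We write $A_K=A+BK$ and $n_z=n+m$.

A recorded trajectory of \eqref{eq:sys} provides the matrices
\[
X=[x^d_0\ \cdots\ x^d_{N-1}],\quad U=[u^d_0\ \cdots\ u^d_{N-1}],\quad X_+=[x^d_1\ \cdots\ x^d_N],\quad Z=\begin{bmatrix}X\\U\end{bmatrix}.
\]
They satisfy $X_+=AX+BU+EW$ for an unknown $W$ with $\norm{W}_{\max}\le\wm$.

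\begin{assumption}\label{as:rank}
The matrix $Z$ has full row rank.
\end{assumption}

For $w\ge\wm$, let $\Sigma(w)$ be the set of real pairs $(A,B)$ that have the known rows and satisfy $\norm{X_+-AX-BU}_{\max}\le w$.

\begin{definition}
The \emph{exact margin} in the direction $c\in\R^n$ is
\begin{equation}
d(c,w)=\sup_{(A,B)\in\Sigma(w)}\ w\sum_{k=0}^\infty\norm{c^\top A_K^kE}_1, \label{eq:d}
\end{equation}
with $d(c,w)=\infty$ if $A_K$ is not Schur for some $(A,B)\in\Sigma(w)$. The exact state and input margins are $d_x(w)=\max_i d(e_i,w)$ and $d_u(w)=\max_i d(K^\top e_i,w)$. A number $\bar d\in[0,\infty]$ is a \emph{$\beta$-conservative} bound on the margin if
\begin{equation}
d(c,\wm)\le\bar d\le d(c,\beta\wm), \label{eq:cons}
\end{equation}
and likewise for $d_x$ and $d_u$.
\end{definition}

If all consistent closed loops are Schur, then $d(c,w)$ is the smallest number that bounds the effect of the disturbance on $|c^\top x_t|$, for all times and all consistent systems. For $E=I$, the convention on unstable closed loops does not affect $d_x$, since one of the series then diverges. The sets $\Sigma(w)$ increase with $w$, so
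\begin{equation}
d(c,\tau w)\ge\tau\,d(c,w)\qquad\text{for }\tau\ge1. \label{eq:mono}
\end{equation}

We use the following two known results.

\begin{lemma}[Qiu et al.\ \cite{Qiu}]\label{lem:qiu}
Let $M$ be a complex matrix and $\rho>0$. Then $I-\Omega M$ is invertible for all real $\Omega$ with $\norm{\Omega}_2\le\rho$ if and only if there is $\gamma\in(0,1]$ with
\[
\sv_2\big(P_\gamma(M)\big)<\frac1\rho,\qquad P_\gamma(M)=\begin{bmatrix}\re M&-\gamma\im M\\ \gamma^{-1}\im M&\re M\end{bmatrix}.
\]
\end{lemma}

\begin{lemma}[see Basu et al.\ \cite{BPR}]\label{lem:qe}
Fix the number of real variables. In time polynomial in the length of the input and in the degrees, one can
\begin{enumerate}
\item[(i)] list all sign patterns attained by a family of rational polynomials;
\item[(ii)] eliminate the quantifiers from a first-order formula over the reals and, if one free variable remains, compute the endpoints of the resulting intervals to any fixed relative accuracy.
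\end{enumerate}
\end{lemma}

Determinants and adjugates of polynomial matrices in a fixed number of variables can also be computed in polynomial time, by interpolation.

The next lemma is a version, for hypercube disturbances, of the comparison of peak and RMS gains by Boyd and Doyle \cite{Boyd}. Its proof combines two classical inequalities.

\begin{lemma}\label{lem:peak}
Let $F\in\R^{n\times n}$ be Schur and $g(\lambda)=c^\top(\lambda I-F)^{-1}E$. Then
\[
\max_{|\lambda|=1}\norm{g(\lambda)}_1\le\sum_{k=0}^\infty\norm{c^\top F^kE}_1\le\pi n\max_{|\lambda|=1}\norm{g(\lambda)}_1 .
\]
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. For the second, let $a_1,\dots,a_n$ be the eigenvalues of $F$ and put $f_i(z)=g(1/z)e_i$. Any linear combination $f$ of the $f_i$ is a polynomial of degree at most $n$ divided by $\prod_j(1-a_jz)$. The Bernstein inequality for rational functions \cite{Borwein} states that
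\[
|f'(z)|\le b(z)\max_{|z'|=1}|f(z')|\quad\text{for }|z|=1,\qquad b(z)=\sum_{j=1}^n\frac{1-|a_j|^2}{|1-a_jz|^2}.
\]
Choosing unimodular coefficients that align the numbers $f_i'(z)$ gives $\sum_i|f_i'(z)|\le b(z)\max_{|\lambda|=1}\norm{g(\lambda)}_1$. The mean of $b$ over the circle is $n$.

Hardy's inequality \cite{Duren} states that the Taylor coefficients $\phi_k$ of a function $\phi$ analytic on the closed disc satisfy $\sum_k|\phi_k|/(k+1)\le\pi\operatorname{mean}_{|z|=1}|\phi(z)|$. We apply it to $\phi=f_i'$, for which $\phi_k=(k+1)c^\top F^kEe_i$, and sum over $i$.
\end{proof}

\section{Data-driven state-feedback predictive control}\label{sec:sf}

Subsections~\ref{ss:scheme} and \ref{ss:guar} show that bounds on the exact margins are the only system constants needed for robust MPC. The two main results follow in Subsections~\ref{ss:alg} and \ref{ss:hard}.

\subsection{Proposed MPC scheme}\label{ss:scheme}

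Let $\bar d_x\ge d_x(\wm)$ and $\bar d_u\ge d_u(\wm)$ be finite. Choose a horizon $L$, weights $Q,R\succ0$ and $\lambda_\alpha,\lambda_\sigma>0$, and a number $a\ge0$ that limits how far predictions may extrapolate from the data. Given a nominal state $\hat x_t$, we solve the convex quadratic program
\begin{subequations}\label{eq:ocp}
\begin{align}
J_L^*(\hat x_t)=\min_{\alpha,\sigma,\bar x,\bar u}\ &\sum_{k=0}^{L-1}\Big(\bar x_k^\top Q\bar x_k+\bar u_k^\top R\bar u_k+\lambda_\alpha\norm{\alpha_k}_2^2+\lambda_\sigma\norm{\sigma_k}_2^2\Big)\\
\text{s.t. }\ &\bar x_k=X\alpha_k,\quad \bar u_k=U\alpha_k,\quad \bar x_{k+1}+E\sigma_k=X_+\alpha_k,\label{eq:dyn}\\
&\bar x_0=\hat x_t,\quad \bar x_L=0,\\
&\norm{\alpha_k}_1+\norm{\sigma_k}_\infty/\wm\le a,\label{eq:budget}\\
&\norm{\bar x_k}_\infty+(1+a)\bar d_x\le x_{\max},\label{eq:xc}\\
&\norm{\bar u_k}_\infty+(1+a)\bar d_u\le u_{\max},\qquad k=0,\dots,L-1.\label{eq:uc}
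\end{align}
\end{subequations}
Starting from $\hat x_0=x_0$, we apply and update
\begin{equation}
u_t=\bar u_0^*(t)+K(x_t-\hat x_t),\qquad \hat x_{t+1}=\bar x_1^*(t). \label{eq:law}
\end{equation}
This is a tube scheme \cite{Mayne}, and the slack variable and the use of $\norm{\alpha_k}_1$ follow \cite{Coulson,Berberich,Source}. The nominal state is not reset to the measurement. As a result, the error is generated by one time-invariant system, and no common invariant set is needed.

\subsection{Theoretical guarantees}\label{ss:guar}

\begin{theorem}\label{th:mpc}
Let $\bar d_x\ge d_x(\wm)$ and $\bar d_u\ge d_u(\wm)$. If \eqref{eq:ocp} is feasible at $x_0$, then the following hold for every $(A,B)\in\Sigma(\wm)$ and every admissible disturbance.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:ocp} is feasible, $\norm{x_t}_\infty\le x_{\max}$, and $\norm{u_t}_\infty\le u_{\max}$ for all $t\ge0$.
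\item[(ii)] The difference $x_t-\sum_{k<t}A_K^{t-1-k}Ew_k$ converges exponentially to zero.
\end{enumerate}
Moreover, \eqref{eq:ocp} is feasible at $x_0$ if the undisturbed plant can be steered from $x_0$ to zero in $L$ steps by state-input pairs that satisfy \eqref{eq:xc}, \eqref{eq:uc} and have the form $Z\alpha_k$ with $\norm{\alpha_k}_1\le a/2$.
\end{theorem}

\begin{proof}
The optimal solution, shifted by one step and extended by zeros, is feasible at the next time. By \eqref{eq:dyn}, we have $A\bar x_k+B\bar u_k=\bar x_{k+1}+E(\sigma_k-W\alpha_k)$. Hence the error $\tilde x_t=x_t-\hat x_t$ satisfies
\begin{equation}
\tilde x_{t+1}=A_K\tilde x_t+E\big(w_t+\sigma_0^*(t)-W\alpha_0^*(t)\big),\qquad \tilde x_0=0. \label{eq:err}
\end{equation}
By \eqref{eq:budget}, the term in parentheses is bounded by $(1+a)\wm$. Thus $\norm{\tilde x_t}_\infty\le(1+a)\bar d_x$ and $\norm{K\tilde x_t}_\infty\le(1+a)\bar d_u$, which proves (i).

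Setting all decision variables to zero violates only the constraint $\bar x_0=\hat x_t$. The constraints are polyhedral, so Hoffman's error bound \cite{Hoffman} gives a feasible point whose norm is at most a constant times $\norm{\hat x_t}_2$. Therefore $J_L^*(\hat x_t)$ is at most a constant times $\norm{\hat x_t}_2^2$. The shifted solution gives $J_L^*(\hat x_{t+1})\le J_L^*(\hat x_t)-\hat x_t^\top Q\hat x_t$. Consequently, $J_L^*(\hat x_t)$ decays exponentially, and so do $\hat x_t$, $\alpha_0^*(t)$ and $\sigma_0^*(t)$. Since $A_K$ is Schur, (ii) follows from \eqref{eq:err}. For the last statement, take $\sigma_k=W\alpha_k$.
\end{proof}

\subsection{Data-driven computation of the margins}\label{ss:alg}

We now state the first main result.

\begin{theorem}\label{th:alg}
Suppose that Assumption~\ref{as:rank} holds. There is a deterministic polynomial-time algorithm that, given the data, $E$, the known rows, $\wm$, $K$ and $c$, returns $\bar d\in[0,\infty]$ with
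\[
d(c,\wm)\le\bar d\le d\big(c,\,24(n+m)\wm\big).
\]
\end{theorem}

To interpret this, suppose that the exact margins fit into the constraints at some level $w^\star\ge24n_z\wm$. By \eqref{eq:mono}, the tightening in \eqref{eq:ocp} then takes at most the fraction $24(1+a)n_z\wm/w^\star$ of each constraint, for every horizon.

Lemma~\ref{lem:peak} reduces the problem to sinusoidal disturbances and uses up one factor of order $n$. We must therefore treat the hypercube with only a constant further loss in the gain, and we must keep the model error real. The key observation is that robust stability under real errors permits at most one strongly amplified direction at each frequency. It follows that polynomially many vertices of the hypercube suffice.

\begin{proof}
\emph{Step 1: enclosing the consistent systems.} We select a matrix $Z_0$ of $2n_z$ columns of $Z$, with repetitions allowed, that has full row rank and satisfies
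\begin{equation}
\|Z_0^\dagger z\|_2^2=z^\top(Z_0Z_0^\top)^{-1}z\le2\qquad\text{for every column $z$ of $Z$}. \label{eq:lev}
\end{equation}
This is done by the exchange method of optimal design \cite{Fedorov}. Start with any selection that contains a basis. If a column violates \eqref{eq:lev}, append it. This multiplies $\det Z_0Z_0^\top$ by more than $3$. The numbers $z^\top(Z_0Z_0^\top)^{-1}z$ of the $2n_z+1$ selected columns now sum to $n_z$, so one of them is below $1/2$. Removing that column multiplies the determinant by more than $1/2$. Each exchange thus gains a factor $3/2$. The logarithm of the determinant is polynomially bounded in modulus, so the method stops in polynomial time.

Find $(A_0,B_0)\in\Sigma(\wm)$ by linear programming and put
\[
F=A_0+B_0K,\qquad S=Z_0^\dagger\begin{bmatrix}I\\K\end{bmatrix},\qquad F_\Omega=F+E\Omega S,\qquad \rho=16n_z\wm .
\]
Let $\mathcal B$ be the set of real $q\times2n_z$ matrices with $\norm{\Omega}_2\le\rho$. It contains the set $\mathcal B_0$ of those with $\norm{\Omega}_{\max}\le2\wm$. We have
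\begin{equation}
\{A_K:(A,B)\in\Sigma(\wm)\}\subseteq\{F_\Omega:\Omega\in\mathcal B_0\}\subseteq\{F_\Omega:\Omega\in\mathcal B\}\subseteq\{A_K:(A,B)\in\Sigma(24n_z\wm)\}. \label{eq:incl}
\end{equation}
For the first inclusion, take $\Omega=E^\top[A-A_0\ \ B-B_0]Z_0$. For the last, take $[A\ B]=[A_0\ B_0]+E\Omega Z_0^\dagger$. By \eqref{eq:lev}, its residuals are bounded by $\wm+\sqrt2\rho\le24n_z\wm$.

\emph{Step 2: a decidable test.} For $|\lambda|=1$, $\kappa\in\mathbb C$ and a fixed $s\in\{\pm1\}^q$, consider the statement
\begin{equation}
\lambda I-F_\Omega-\kappa Esc^\top\ \text{ is invertible for all }\Omega\in\mathcal B. \label{eq:test}
\end{equation}
By Lemma~\ref{lem:qiu}, it holds if and only if $T=\lambda I-F-\kappa Esc^\top$ is invertible and there is $\gamma\in(0,1]$ for which $P=P_\gamma(ST^{-1}E)$ satisfies $\sv_2(P)<1/\rho$. The latter inequality says that the characteristic polynomial of $P^\top P$ has neither two distinct roots nor a multiple root in $[\rho^{-2},\infty)$. After clearing powers of $\gamma$ and $|\det T|^2$, we obtain a first-order formula in a fixed number of real variables, with polynomials of polynomial degree and bit length.

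The set $\mathcal B$ is connected. Hence all $F_\Omega$ with $\Omega\in\mathcal B$ are Schur if and only if $F$ is Schur and \eqref{eq:test} holds for $\kappa=0$ and all $|\lambda|=1$. We decide this by Lemma~\ref{lem:qe}. If it fails, then $d(c,24n_z\wm)=\infty$ by \eqref{eq:incl}, and we return $\infty$. From now on, suppose that it holds.

\emph{Step 3: at most one amplified direction.} Let $M(\lambda)=S(\lambda I-F)^{-1}E$. We claim that
\begin{equation}
\sv_2(M(\lambda))\le\sqrt2/\rho\qquad\text{for all }|\lambda|=1. \label{eq:sv}
\end{equation}
Suppose that $\sv_2(M)>0$. A complex quadratic form on a two-dimensional space has a nontrivial zero. So the span of the first two right singular vectors contains $v\ne0$ such that $y=Mv$ satisfies $y^\top y=0$. Then $y$ is orthogonal to its complex conjugate $\bar y$. The real matrix
\[
\Omega=\frac{vy^*+\bar vy^\top}{\norm{y}_2^2}
\]
satisfies $\Omega Mv=v$ and $\norm{\Omega}_2\le\sqrt2\norm{v}_2/\norm{y}_2\le\sqrt2/\sv_2(M)$. Since $\lambda$ is an eigenvalue of $F_\Omega$, we have $\Omega\notin\mathcal B$. This proves \eqref{eq:sv}.

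\emph{Step 4: polynomially many vertices.} Put $g_\Omega(\lambda)=c^\top(\lambda I-F_\Omega)^{-1}E$. Let $\mathcal S\subseteq\{\pm1\}^q$ consist of the sign vectors of
\begin{equation}
\re\Big(\kappa_0\,g_0(\lambda)+\kappa_1\,e_j^\top\operatorname{adj}\big(\tau I-M(\lambda)^*M(\lambda)\big)\Big), \label{eq:family}
\end{equation}
where $|\lambda|=1$, $\kappa_0,\kappa_1\in\mathbb C$, $\tau\in\R$, $j\le q$, and zero counts as positive. After multiplication by a power of $|\det(\lambda I-F)|^2$, the entries of \eqref{eq:family} are polynomials in seven real variables. By Lemma~\ref{lem:qe}, we can list $\mathcal S$ in polynomial time. We claim that
\begin{equation}
\norm{g_\Omega(\lambda)}_1\le5\max_{s\in\mathcal S}|g_\Omega(\lambda)s|\qquad\text{for all }\Omega\in\mathcal B_0,\ |\lambda|=1. \label{eq:norming}
\end{equation}

Fix $\Omega$ and $\lambda$, and write $g=g_\Omega(\lambda)$. The resolvent identity gives $g=g_0+g\Omega M$. If $\sv_1(M)>\sv_2(M)$, let $v$ be the first right singular vector and put $M_1=Mvv^*$. In this case $\operatorname{adj}(\sv_1(M)^2I-M^*M)$ is a nonzero multiple of $vv^*$. Otherwise, put $M_1=0$. In both cases $\norm{M-M_1}_2\le\sv_2(M)$. Moreover, for $\tilde g=g_0+g\Omega M_1$ and any $\kappa_0\in\mathbb C$, the vector $\re(\kappa_0\tilde g)$ is of the form \eqref{eq:family}.

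The rows of $\Omega$ have Euclidean norm at most $2\wm\sqrt{2n_z}$. With \eqref{eq:sv}, this gives
\[
\norm{g-\tilde g}_1\le\sqrt q\,\norm{g\Omega}_2\,\frac{\sqrt2}{\rho}\le\frac{4\sqrt{qn_z}\,\wm}{\rho}\norm{g}_1\le\frac14\norm{g}_1 .
\]
By averaging over the circle, there is $|\kappa_0|=1$ with $\norm{\re(\kappa_0\tilde g)}_1\ge\frac2\pi\norm{\tilde g}_1$. The sign vector $s\in\mathcal S$ of $\re(\kappa_0\tilde g)$ satisfies
\[
|gs|\ge\frac2\pi\norm{\tilde g}_1-\norm{g-\tilde g}_1\ge\Big(\frac{3}{2\pi}-\frac14\Big)\norm{g}_1\ge\frac15\norm{g}_1 ,
\]
which proves \eqref{eq:norming}.

\emph{Step 5: the bound.} For $s\in\mathcal S$, let $h_s$ be the maximum of $|g_\Omega(\lambda)s|$ over $\Omega\in\mathcal B$ and $|\lambda|=1$. The determinant of the matrix in \eqref{eq:test} is $\det(\lambda I-F_\Omega)(1-\kappa g_\Omega(\lambda)s)$. Hence a number $\tau>0$ exceeds $h_s$ if and only if \eqref{eq:test} holds for all $|\lambda|=1$ and $|\kappa|\le1/\tau$. Let $h=\max_{s\in\mathcal S}h_s$. By Step~2 and Lemma~\ref{lem:qe}, we can compute $\bar h\in[h,\frac32h]$ in polynomial time. We return
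\[
\bar d=16\,n\,\wm\bar h .
\]
The first inclusion in \eqref{eq:incl}, the upper bound in Lemma~\ref{lem:peak}, and \eqref{eq:norming} give $d(c,\wm)\le5\pi n\wm h\le\bar d$. The last inclusion in \eqref{eq:incl} and the lower bound in Lemma~\ref{lem:peak} give $d(c,24n_z\wm)\ge24n_z\wm h\ge\bar d$.
\end{proof}

\subsection{Limits of polynomial-time computation}\label{ss:hard}

The second main result shows that the exponent in Theorem~\ref{th:alg} cannot be lowered.

\begin{theorem}\label{th:hard}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $0<\eta<1/2$. Consider instances with $E=I$ that satisfy Assumption~\ref{as:rank} and for which $K$ stabilizes all systems in $\Sigma(n_z\wm)$.
\begin{enumerate}
\item[(i)] No polynomial-time algorithm computes an $n_z^{1-\eta}$-conservative bound on $d_x$ for all such instances.
\item[(ii)] There is an absolute constant $c_0$ such that no polynomial-time algorithm computes an $n_z^{1/2-\eta}$-conservative bound on $d_x$ for all such instances with $d_x(n_z\wm)\le n_z^{c_0}\wm$.
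\end{enumerate}
\end{theorem}

The proof uses a bank of lightly damped resonators whose frequencies depend affinely on the unknown parameters. Each resonator feeds a known narrow-band filter, and it contributes to the margin only if the two frequencies agree. The exact margin therefore counts how many linear equations can hold simultaneously. Three lemmas construct the equations, the system and the data.

The first lemma adapts the randomized gap amplification of Feige and Reichman \cite{Feige} to equations that hold only approximately.

\begin{lemma}\label{lem:eq}
Fix an integer $C\ge4$. A randomized polynomial-time algorithm maps a Boolean formula to a power of two $p$, which can be taken larger than any given constant, and to $r=p^C$ affine functions $t_1,\dots,t_r$ on $\R^p$. They have integer coefficients and satisfy $|t_j|\le r^4$ on $\mathcal D=\{\delta:\norm{\delta}_\infty\le10r\}$. With probability at least $2/3$, the following holds.
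\begin{enumerate}
\item[(a)] If the formula is satisfiable, there is $\delta^\star\in\{0,1\}^p$ at which at least $r/(4p)$ of the $t_j$ vanish and all others have modulus at least $r$.
\item[(b)] Otherwise, at every $\delta\in\mathcal D$, at most $p^2$ of the $t_j$ have modulus below $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following result of Bellare et al.\ \cite{Bellare}, in the form stated by Arora et al.\ \cite{Arora}. For every constant $C$, a formula can be mapped in polynomial time to subsets $S_1,\dots,S_p$ of a finite set $\mathcal U$ and an integer $k_0\ge1$ with two properties. If the formula is satisfiable, then $k_0$ of the subsets partition $\mathcal U$. Otherwise, every cover of $\mathcal U$ uses at least $Ck_0$ of them. By adding empty sets, we may assume that $p$ is a large power of two with $p\ge|\mathcal U|$ and $p\ge k_0$.

Choose a dyadic number $\vartheta$ with $1/(2p)\le\vartheta^{k_0}\le1/p$. Independently for each $j\le r$, draw a set $\mathcal T\subseteq\{1,\dots,p\}$ that omits each index independently with probability $\vartheta$. Also draw independent uniform coefficients $c_u,c_i'\in\{1,\dots,r\}$. Put
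\[
\ell_j(\delta)=\sum_{u\in\mathcal U}c_u\Big(\sum_{i:\,u\in S_i}\delta_i-1\Big)+\sum_{i\in\mathcal T}c_i'\delta_i,\qquad t_j=8pr\,\ell_j .
\]
On $\mathcal D$ we have $|t_j|\le168p^3r^3\le r^4$.

In case (a), let $\delta^\star$ be the indicator of a partition. Then $\ell_j(\delta^\star)$ is an integer that vanishes with probability $\vartheta^{k_0}\ge1/(2p)$. Chebyshev's inequality gives the claim.

In case (b), first fix $\delta$. If every expression in parentheses has modulus below $1/2$, then the indices with $|\delta_i|\ge1/(2p)$ form a cover. The set $\mathcal T$ omits all of them with probability at most $\vartheta^{Ck_0}\le1/r$. So, with probability at least $1-1/r$, some random coefficient in $\ell_j(\delta)$ multiplies a number of modulus at least $1/(2p)$. Given the other coefficients, at most one of its $r$ values yields $|\ell_j(\delta)|<1/(4p)$. This event therefore has probability at most $2/r$. It occurs for $p^2$ or more indices $j$ with probability at most $2^{p^2}/(p^2)!$.

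Now take a grid in $\mathcal D$ of mesh $1/(16rp^3)$. It has at most $r^{3p}$ points, and $r^{3p}2^{p^2}/(p^2)!\to0$ as $p\to\infty$. Each $\ell_j$ is $2rp^2$-Lipschitz in $\norm{\cdot}_\infty$. Thus $|t_j(\delta)|<r$ implies $|\ell_j|<1/(4p)$ at the nearest grid point, and a union bound proves (b).
\end{proof}

For a family of $n\times n$ matrices with one uncertain row, we write
\begin{equation}
\mathcal A(\delta)=\mathcal A_0+e_1\delta^\top G,\qquad \varphi(\delta)=\sum_{k=0}^\infty|e_n^\top\mathcal A(\delta)^ke_1|,\qquad \delta\in\R^p. \label{eq:fam}
\end{equation}
By the \emph{state gain} of $\mathcal A(\delta)$ we mean the peak-to-peak gain from $v$ to $\xi$ in $\xi_{k+1}=\mathcal A(\delta)\xi_k+v_k$. It is finite exactly when $\mathcal A(\delta)$ is Schur.

\begin{lemma}\label{lem:bank}
Let $\theta\in\{1,1/2\}$, and let $t_1,\dots,t_r$ be as in Lemma~\ref{lem:eq} with $p$ sufficiently large. In polynomial time, one can construct a family \eqref{eq:fam} with $n=4r+2$ and a bound $\Lambda$ on its state gain over $\mathcal D$ such that
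\[
\varphi(\delta^\star)\ge\frac{r^\theta}{9p}\ \text{ in case (a)},\qquad \max_{\delta\in\mathcal D}\varphi(\delta)\le5p^2\ \text{ in case (b)}.
\]
For $\theta=1/2$, the numbers $\Lambda$, $\norm{\mathcal A_0}_\infty$ and $\norm{G}_\infty$ are bounded by an absolute power of $r$.
\end{lemma}

\begin{proof}
\emph{The system.} Let $\omega=(2r+\ii)/(2r-\ii)$ and $\omega_j=\omega^j$ for $j=\pm1,\dots,\pm r$. These points of the unit circle have rational coordinates and mutual distances at least $1/(2r)$. Let $\zeta=r^{-18}$. For $j=1,\dots,r$, choose the damping $\zeta_j=2^{-10j}\zeta$ if $\theta=1$, and $\zeta_j=\zeta$ if $\theta=1/2$. Let $b_1,\dots,b_r\in\{\pm1\}$ be the Rudin--Shapiro signs \cite{Rudin}. Since $r$ is a power of two, they satisfy $|\sum_{j=1}^rb_jz^j|\le\sqrt{2r}$ for $|z|=1$.

The state consists of a first coordinate $s$, the real and imaginary parts of $o_j,f_j\in\mathbb C$ for $j=1,\dots,r$, and a last coordinate $y$. The matrix $\mathcal A(\delta)$ is defined by
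\begin{equation}\label{eq:bank}
\begin{aligned}
o_j^+&=(1-\zeta_j)\omega_jo_j+\zeta_j\omega_js, & s^+&=-2\sum_{j=1}^rt_j(\delta)\im\big((1-\zeta_j)\omega_jo_j+\zeta_j\omega_js\big),\\
f_j^+&=(1-\zeta_j)\omega_jf_j+\zeta_j\omega_jo_j,\qquad & y^+&=2\sum_{j=1}^rb_j\re f_j .
\end{aligned}
\end{equation}
It has the form \eqref{eq:fam}, with entries of polynomial bit length that are bounded by an absolute power of $r$.

Fix $\delta\in\mathcal D$, and put $\zeta_{-j}=\zeta_j$, $b_{-j}=b_j$ and $t_{-j}=-t_j$. Sums without limits run over $j=\pm1,\dots,\pm r$. Define
\[
\psi_j(\lambda)=\frac{\zeta_j\omega_j}{\lambda-(1-\zeta_j)\omega_j},\qquad \tilde\psi_j(\lambda)=\frac{\zeta_j\omega_j}{\lambda-(1-\zeta_j+\ii t_j\zeta_j)\omega_j}.
\]
The transfer function from an input in the equation for $s$ to $y$ is $\lambda^{-2}H/D$, where
\[
H=\sum b_j\psi_j^2,\qquad D=1-\sum\ii t_j\psi_j .
\]
Let $\norm{\cdot}$ denote the sum of the moduli of the coefficients of a power series in $\lambda^{-1}$. This norm is submultiplicative, and $\varphi(\delta)=\norm{H/D}$.

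\emph{Decoupling.} We have $\norm{\psi_j}=1$. Since $|1-\zeta_j+\ii t_j\zeta_j|\le1-\zeta_j/2$, we also have $\|\tilde\psi_j\|\le2$. A direct calculation gives
\begin{equation}
\tilde\psi_j-\psi_j=\ii t_j\psi_j\tilde\psi_j,\qquad\text{so}\qquad\|\psi_j\tilde\psi_j\|\le\min\{2,\,3/|t_j|\}. \label{eq:single}
\end{equation}
For $j\ne l$, the poles of $\psi_j$ and $\tilde\psi_l$ are at least $1/(4r)$ apart. Partial fractions then give $\|\psi_j\tilde\psi_l\|\le16r\zeta$.

Let $\tilde D=1+\sum\ii t_j\tilde\psi_j$, so that $\|\tilde D\|\le5r^5$. By \eqref{eq:single}, the diagonal terms in $D\tilde D$ cancel, and
\[
\|D\tilde D-1\|=\Big\|\sum_{j\ne l}t_jt_l\psi_j\tilde\psi_l\Big\|\le64r^{11}\zeta .
\]
A Neumann series shows that $\|D^{-1}-\tilde D\|\le640r^{16}\zeta$. We also have $\norm{H}\le2r$ and $\psi_j^2(1+\ii t_j\tilde\psi_j)=\psi_j\tilde\psi_j$. Therefore
\begin{equation}
\Big\|H/D-\sum b_j\psi_j\tilde\psi_j\Big\|\le1280r^{17}\zeta+64r^7\zeta\le1. \label{eq:dec}
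\end{equation}

\emph{The state gain.} Add inputs bounded by one to all coordinates. An input to $o_j$ or $f_j$ acts like an input of modulus at most $\sqrt2/\zeta_r$ to the filter $\psi_j$. Eliminating the $o_j$ from \eqref{eq:bank} shows that $s$ is the response of $D^{-1}$ to a signal bounded by $7r^5/\zeta_r$. Since $\norm{D^{-1}}\le6r^5$, the variables $s,o_j,f_j$ are bounded by $43r^{10}/\zeta_r$, and $y$ is bounded by $87r^{11}/\zeta_r$. We can thus take $\Lambda=\zeta_r^{-2}$.

\emph{Case (b).} By \eqref{eq:single} and \eqref{eq:dec}, we have $\varphi(\delta)\le4p^2+6+1\le5p^2$.

\emph{Case (a).} Let $\mathcal J$ be the set of positive indices with $t_j(\delta^\star)=0$. Put $\chi_j=\psi_j^2+\psi_{-j}^2$ and $\chi=\sum_{j\in\mathcal J}b_j\chi_j$. By \eqref{eq:single} and \eqref{eq:dec}, we have $\varphi(\delta^\star)\ge\norm{\chi}-7$. Note that
\begin{equation}
\psi_j(\omega_j)=1,\qquad|\psi_j(\omega_l)|\le4r\zeta\quad\text{for }l\ne j. \label{eq:interp}
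\end{equation}

Let $\theta=1$. The moduli of the coefficients of $\psi_{\pm j}^2$ are $(k-1)\zeta_j^2(1-\zeta_j)^{k-2}$ for $k\ge2$. They form a probability distribution with mean $2/\zeta_j$. Its mass outside the interval $I_j=(1/(32\zeta_j),\,32/\zeta_j]$ is at most $2^{-10}+1/16$. So the part of $\chi_j$ outside $I_j$ has norm at most $0.13$, whereas $\norm{\chi_j}\ge|\chi_j(\omega_j)|\ge0.9$. The intervals $I_j$ are disjoint. Hence $\norm{\chi}\ge(0.9-2\cdot0.13)|\mathcal J|\ge r/(8p)$.

Let $\theta=1/2$. Expanding $\chi$ in powers of $\lambda^{-1}$ and using the Rudin--Shapiro bound at $z=\omega^{-k}$ gives $|\sum_{l=1}^rb_l\chi(\omega_l)|\le\sqrt{2r}\norm{\chi}$. By \eqref{eq:interp}, the left-hand side is at least $|\mathcal J|-1$. Hence $\norm{\chi}\ge(r/(4p)-1)/\sqrt{2r}$.

In both cases, $\varphi(\delta^\star)\ge r^\theta/(9p)$ for large $p$.
\end{proof}

In a set $\Sigma(w)$ with $E=I$, all rows are uncertain and all are disturbed. The last lemma shows that the unwanted effects can be made negligible over a whole range of noise levels.

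\begin{lemma}\label{lem:data}
Let a rational family \eqref{eq:fam} with $n\ge2$ have state gain at most $\Lambda$ for $\norm{\delta}_\infty\le\bar w$, where $\Lambda,\bar w\ge1$ are rational. Put
\[
c_1=n(1+\norm{\mathcal A_0}_\infty)+p\norm{G}_\infty,\qquad\varepsilon=\frac{1}{4c_1\bar w\Lambda^2},\qquad J=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon,\varepsilon^2).
\]
In polynomial time, one can construct a noise-free trajectory with $E=I$ and $m=n+p$ that satisfies Assumption~\ref{as:rank}, and a gain $K$, such that
\begin{equation}
\Big|\frac{\varepsilon^2d_x(w)}{w}-\max_{\norm{\delta}_\infty\le w}\varphi(\delta)\Big|\le1\qquad\text{for }0<w\le\bar w. \label{eq:embed}
\end{equation}
The closed loops of $\Sigma(w)$ include $J^{-1}\mathcal A(\delta)J$ for all $\norm{\delta}_\infty\le w$.
\end{lemma}

\begin{proof}
Take the plant $A=0$, $B=[I\ \ 0]$ and the gain
\[
K=\begin{bmatrix}J^{-1}\mathcal A_0J\\GJ\end{bmatrix}.
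\]
Starting at zero, apply the pulses $\varepsilon^{-3}e_i$ for $i\le n$ and $e_i$ for $n<i\le m$, each followed by a zero input. Every column of $Z$ is a multiple of a unit vector, and every unit vector occurs. Thus $\Sigma(w)$ consists of the pairs $(A,[B_1\ B_2])$ with
\[
\norm{A}_{\max}\le\varepsilon^3w,\qquad\norm{B_1-I}_{\max}\le\varepsilon^3w,\qquad\norm{B_2}_{\max}\le w .
\]
If $\delta^\top$ is the first row of $B_2$, then
\[
JA_KJ^{-1}=JAJ^{-1}+JB_1J^{-1}\mathcal A_0+JB_2G=\mathcal A(\delta)+\Delta,\qquad\norm{\Delta}_\infty\le c_1\varepsilon\bar w=\frac{1}{4\Lambda^2}.
\]
The choice $A=0$, $B_1=I$, $B_2=e_1\delta^\top$ gives $\Delta=0$, which proves the last claim.

Let $\mathcal G$ and $\mathcal G'$ be the input-to-state operators of $\mathcal A(\delta)$ and $\mathcal A(\delta)+\Delta$. By a Neumann series, $\mathcal G'$ is bounded, so $A_K$ is Schur, and $\mathcal G'-\mathcal G$ has peak-to-peak gain at most $1/2$. The operator from the disturbance to $\varepsilon^2x$ is $\varepsilon^2J^{-1}\mathcal G'J$. The matrices $\varepsilon^2J^{-1}$ and $J$ have norm one, and they are within $\varepsilon$ of $e_ne_n^\top$ and $e_1e_1^\top$, respectively. So this operator is within $1/2+2\varepsilon\Lambda\le1$ of $e_ne_n^\top\mathcal Ge_1e_1^\top$, whose gain is $\varphi(\delta)$. Taking suprema gives \eqref{eq:embed}.
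\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Take $\theta=1$ for (i) and $\theta=1/2$ for (ii), and fix an integer $C>3/\eta$. Given a formula, apply Lemmas~\ref{lem:eq}--\ref{lem:data} with $\bar w=10r$, and set $\wm=1$. Then $n_z=8r+4+p\le\bar w$, so $K$ stabilizes all systems in $\Sigma(n_z\wm)$. For $\theta=1/2$, both $\Lambda$ and $1/\varepsilon$ are bounded by an absolute power of $r$. Since $\varphi\le\Lambda$, the same holds for $d_x(n_z\wm)$ by \eqref{eq:embed}. The instance therefore belongs to the stated class.

Let $\bar d$ be an $n_z^{\theta-\eta}$-conservative bound on $d_x$. By \eqref{eq:embed} and Lemma~\ref{lem:bank},
\[
\varepsilon^2\bar d\ge\frac{r^\theta}{9p}-1\ \text{ in case (a)},\qquad\varepsilon^2\bar d\le(10r)^{\theta-\eta}(5p^2+1)\ \text{ in case (b)}.
\]
Since $r^\eta=p^{C\eta}$ and $C\eta>3$, the first bound exceeds the second for large $p$. Thus $\bar d$ decides satisfiability with probability at least $2/3$. Computing it in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
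\end{proof}

\begin{remark}\label{rem:gap}
The instances for (i) contain exponentially slow modes. Part (ii) shows that a loss of order nearly $\sqrt{n_z}$ persists without them. For instances with polynomially bounded gain, our results place the best exponent between $1/2$ and $1$, and we do not determine it.
\end{remark}

\section{Data-driven output-feedback predictive control}\label{sec:of}

As in \cite{Source}, we now consider a system in difference operator form,
\begin{equation}
y_k=\sum_{i=1}^{l}A_iy_{k-i}+\sum_{i=0}^{l}B_iu_{k-i}+w_k,\qquad\norm{w_k}_\infty\le\wm, \label{eq:arx}
\end{equation}
with $y_k\in\R^q$, unknown coefficients, a known lag $l$, and the output constraint $\norm{y_k}_\infty\le y_{\max}$. The extended state
\[
\xi_k=\begin{bmatrix}u_{k-l}^\top&\cdots&u_{k-1}^\top&y_{k-l}^\top&\cdots&y_{k-1}^\top\end{bmatrix}^\top
\]
is measured and has dimension $n_\xi=l(m+q)$. Let $E$ consist of the last $q$ columns of the identity, so that $y_k=E^\top\xi_{k+1}$. We form the data matrices from $\xi^d$ and $u^d$, let $K$ be a given gain acting on $\xi$, and put $d_y(w)=\max_id(Ee_i,w)$. In \eqref{eq:ocp} and \eqref{eq:law}, we replace $x$ by $\xi$ and \eqref{eq:xc} by
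\[
\norm{E^\top\bar\xi_{k+1}}_\infty+(1+a)\bar d_y\le y_{\max}.
\]

\begin{theorem}\label{th:of}
Suppose that Assumption~\ref{as:rank} holds for the extended state. Then $24(n_\xi+m)$-conservative bounds $\bar d_y$ and $\bar d_u$ on $d_y$ and $d_u$ can be computed in polynomial time. If the modified problem is initially feasible, then it remains feasible, and the input and output constraints hold at all times for every consistent system \eqref{eq:arx} and every admissible disturbance. Moreover, Theorem~\ref{th:mpc}(ii) holds for $\xi$.
\end{theorem}

\begin{proof}
The extended state satisfies \eqref{eq:sys}. The last $q$ rows of the system matrices contain the unknown coefficients, and the other rows are known shifts. So Theorem~\ref{th:alg} applies. The proof of Theorem~\ref{th:mpc} also applies, with \eqref{eq:err} giving $\|E^\top(\xi_{t+1}-\hat\xi_{t+1})\|_\infty\le(1+a)\bar d_y$.
\end{proof}

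Unlike the output-feedback tightening in \cite{Source}, this one contains no powers of a norm of the extended closed-loop matrix. The rank condition is a restriction, since it can fail for several outputs or for an overestimated lag. We do not claim a counterpart of Theorem~\ref{th:hard} for this model class.

\section{Example}\label{sec:ex}

We show that the guarantee of Theorem~\ref{th:alg} cannot be obtained by any method that ignores time invariance. Consider the discretized mass-spring-damper system
\[
\mathcal A(\delta)=\begin{bmatrix}\delta&-\varrho\\1&0\end{bmatrix},\qquad0<\varrho<1,
\]
in which $1-\varrho$ is the damping and $\delta$ is an error in the stiffness. The characteristic polynomial is $\lambda^2-\delta\lambda+\varrho$, so $\mathcal A(\delta)$ is Schur for $|\delta|\le1$. By compactness, the state gain is bounded on this interval. Lemma~\ref{lem:data} with $\bar w=1$ gives a trajectory and a gain with $n=2$, $m=3$ and $d_x(1)<\infty$. For every $\varrho$, the algorithm of Theorem~\ref{th:alg} therefore returns finite margins whenever $\wm\le1/120$.

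Up to a common change of coordinates, the consistent closed loops include $\mathcal A(\wm)$ and $\mathcal A(-\wm)$. Their product has the characteristic polynomial
\[
\lambda^2+(\wm^2+2\varrho)\lambda+\varrho^2,
\]
whose value at $\lambda=-1$ is $(1-\varrho)^2-\wm^2$. For $\wm>1-\varrho$, the product thus has an eigenvalue below $-1$. This is parametric resonance, a classical cause of the gap between constant and time-varying perturbations \cite{Hinrichsen}. In this range there is no bounded common robust invariant set, and every state margin that covers switching is infinite.

For $\varrho=1-10^{-6}$, the proposed algorithm hence certifies finite margins at a noise level more than $8000$ times larger than any such method can. The ratio is unbounded as $\varrho\to1$. Consequently, margins that cover switching are not $\beta$-conservative for any $\beta$ that depends only on the dimensions.

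\section{Conclusion}\label{sec:con}

For a given pre-stabilizing gain and full-rank data, a valid constraint margin can be computed in polynomial time at the price of a factor $24(n+m)$ in the disturbance bound. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent of this factor is optimal in the state-feedback setting. The margins suffice to set up recursively feasible state- and output-feedback schemes with a tightening that is independent of the horizon. Open questions include a numerically efficient version of the algorithm, the exponent in Remark~\ref{rem:gap}, and the joint design of the gain and the tightening.

\end{document}
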